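# Online Fitted Q-Learning with Estimate-Dependent Exploration: Sharp Convergence Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon showed that online Q-learning with an averager converges when the exploration policy is fixed. I let the policy depend continuously on the current estimates, in a finite discounted MDP where each such policy has one recurrent class and updates every feature. Let $\Delta$ bound the variation of $Q^*$ within a feature. With nonincreasing Robbins–Monro learning rates, the unmodified algorithm converges with probability 1 if $L_1\Delta\le(1-\gamma)^2/(1+\gamma)$, where $L_1$ measures how fast the sampling frequencies move with the estimates. For Boltzmann exploration at inverse temperature $\beta$, with episodes of at most $h$ steps, it converges if $\beta h\Delta\le(1-\gamma)^{3/2}/5$.

Over the class of all averagers, the first threshold is exact and the second is tight up to a constant factor. Beyond them the algorithm can fail to converge with probability 1, and approximating a fixed point is PPAD-hard. A much slower variant converges for every Lipschitz exploration rule.

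## 1 INTRODUCTION

The background for this paper is in (Gordon, 1995a, 1995b). We repeat the definitions that we need.

An averager has two stages. The encode stage averages backed-up Q values into a few features, and the decode stage averages the features back into a Q function. Neither stage expands the max norm, so the fitted backup is a contraction. Online, the encode weights are the frequencies with which the agent visits states and actions. A fixed exploration policy gives fixed weights, and the main theorem of (Gordon, 1995b) is that learning then converges with probability 1.

An agent that uses what it learns does not keep its policy fixed. Its estimates change the policy, the policy changes the encode weights, and the weights change the point toward which the estimates move. Gordon's paper ends by observing that this loop can cause permanent oscillation.

How much of this feedback can the algorithm tolerate? The answer depends on the product of two quantities: the sensitivity of the visit frequencies to the estimates, and the variation of $Q^*$ within a feature. A fixed policy makes the first zero, and a lookup table makes the second zero. Section 2 proves convergence up to explicit thresholds on the product. Section 3 shows that these thresholds are sharp in the worst case, and describes what can be done beyond them. The convergence results are asymptotic, concern finite MDPs, and require a continuous exploration rule, which excludes $\epsilon$-greedy exploration.

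## 2 ESTIMATE-DEPENDENT EXPLORATION

In this section we run Gordon's algorithm with a policy computed from the current feature values. We trap the limit points of the estimates between the solutions of two fixed-encoder problems, and then show that those solutions are too close together to permit oscillation. To our knowledge, this gives the first sharp convergence condition for the algorithm under a changing policy.

Consider a finite MDP with bounded costs and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the max norm. For a (state, action) pair $z$ with random cost $c$ and successor $y$, the backup operator is
$$(TQ)(z)=E\big[c+\gamma\min_bQ(y,b)\mid z\big].$$
Its fixed point is $Q^*$.

A vector $\theta\in\mathbb R^k$ of feature values is decoded as
$$Q_\theta(z)=\sum_fp^d_{zf}\theta_f+\Big(1-\sum_fp^d_{zf}\Big)q_z ,$$
where the weights are nonnegative with sum at most 1, and the $q_z$ are the averager's constants. A visit to $z$ updates feature $f$ with probability $p'_{fz}$, where $\sum_fp'_{fz}\le1$. (Making no update is equivalent to updating a private feature that is never used.) We say that $z$ *reads* $f$ if $p^d_{zf}>0$, and *writes* $f$ if $p'_{fz}>0$.

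The *spread* $\Delta$ is the least number such that:

- for each $f$, the values of $Q^*$ on the pairs that read or write $f$ differ by at most $\Delta$;
- $|q_z-Q^*(z)|\le\Delta$ whenever $q_z$ has positive weight.

An *exploration rule* assigns a stationary policy $\pi_\theta$ to each $\theta$. At step $t$ the agent draws $a_t$ from $\pi_{\theta_t}(\cdot\mid x_t)$, draws a feature $f$ according to $p'$, observes $c_t$ and $x_{t+1}$, and sets
$$\theta_{t+1,f}=\theta_{tf}+\alpha_{tf}\Big(c_t+\gamma\min_bQ_{\theta_t}(x_{t+1},b)-\theta_{tf}\Big).\tag{1}$$
The other features are unchanged. We make two assumptions.

**(A1)** The rule is continuous. Under each $\pi_\theta$ the state process has one recurrent class, and each feature $f$ is updated with a positive limiting frequency $\nu_f(\theta)$.

**(A2)** For each $f$, the rates $\alpha_{tf}\in(0,1]$ are chosen before step $t$ and are nonincreasing in $t$. With probability 1, $\sum_t\alpha_{tf}=\infty$ and $\sum_t\alpha_{tf}^2<\infty$.

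An *encoder* $p$ consists of one probability distribution $p_f$ for each feature, supported on the pairs that write $f$. The map $\theta\mapsto(p_f\cdot TQ_\theta)_f$ is a monotone $\gamma$-contraction. Call its fixed point $\tilde\theta(p)$.

Let $p_f(\theta)$ be the limiting distribution of $z$, under $\pi_\theta$, on the steps that update $f$. Put
$$B_f(\theta)=p_f(\theta)\cdot TQ_\theta .$$
We call $\theta$ *self-consistent* if $B(\theta)=\theta$, or equivalently if $\theta=\tilde\theta(p(\theta))$. Such a $\theta$ is Gordon's limit for the policy that $\theta$ itself prescribes.

Finally, let $L_1$ and $L_2$ be the least constants such that, for all $f,\theta,\theta'$,
$$\tfrac12\|p_f(\theta)-p_f(\theta')\|_1\le L_1\|\theta-\theta'\|,\qquad
\Big\|\sqrt{p_f(\theta)}-\sqrt{p_f(\theta')}\Big\|_2\le L_2\|\theta-\theta'\|.$$
These measure sensitivity in total variation and in Hellinger distance. We take $\infty\cdot0=0$.

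**Theorem 1.** *Assume (A1) and (A2), and suppose that*
$$\text{(a)}\quad L_1\Delta\le\frac{(1-\gamma)^2}{1+\gamma}\qquad\text{or}\qquad\text{(b)}\quad L_2\Delta\le\frac{(1-\gamma)^{3/2}}5 .$$
*Then there is exactly one self-consistent point $\theta^*$, and algorithm (1) converges to it with probability 1 from any start. Moreover, $\|Q_{\theta^*}-Q^*\|\le H\Delta$.*

A fixed policy has $L_1=0$, which gives Gordon's theorem for the rates in (A2).

We begin the proof by removing the noise. The iterates stay in a cube $[-D,D]^k$, where $D$ bounds the initial values, the constants $q_z$, and $H$ times the costs. Under (A1), the stationary distribution $\mu_\theta$ is unique and hence continuous in $\theta$. So $B$ is continuous, and each $\nu_f$ is bounded away from zero on the cube.

**Lemma 1.** *Under (A1) and (A2), with probability 1, every $f$ satisfies*
$$\liminf_tB_f(\theta_t)\le\liminf_t\theta_{tf}\le\limsup_t\theta_{tf}\le\limsup_tB_f(\theta_t).$$

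*Proof.* We use the Poisson equation, as in (Benveniste *et al.*, 1990). Fix $f$ and write $\theta_{t+1,f}=\theta_{tf}+\alpha_{tf}U_t$. Given the past, the bounded variable $U_t$ has a mean of the form $u_{\theta_t}(x_t)$, and
$$\mu_\theta\cdot u_\theta=\nu_f(\theta)\big(B_f(\theta)-\theta_f\big)=:F_f(\theta).$$
Let $P_\theta$ be the state transition matrix under $\pi_\theta$, and set $v_\theta=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}u_\theta$. Then $v_\theta$ is continuous in $\theta$, and $v_\theta-P_\theta v_\theta=u_\theta-F_f(\theta)\mathbf 1$. Therefore
$$U_t=F_f(\theta_t)+M_t+\big[v_{\theta_t}(x_t)-v_{\theta_{t+1}}(x_{t+1})\big]+\big[v_{\theta_{t+1}}(x_{t+1})-v_{\theta_t}(x_{t+1})\big],\tag{2}$$
where $M_t$ is a bounded martingale difference.

The series $\sum_t\alpha_{tf}M_t$ converges with probability 1, because the rates are square summable. The series of $\alpha_{tf}$ times the first bracket converges by summation by parts, because the rates decrease to zero. The second bracket tends to zero by uniform continuity.

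Let $Y_t$ be $\theta_{tf}$ plus the tails, from $t$ onward, of the two convergent series. Then $Y_t-\theta_{tf}\to0$, and
$$Y_{t+1}=Y_t+\alpha_{tf}\nu_f(\theta_t)\big(B_f(\theta_t)-Y_t+o(1)\big).$$
The coefficients $\alpha_{tf}\nu_f(\theta_t)$ lie in $(0,1]$ and have infinite sum. So $Y_t$ is a weighted average of the terms $B_f(\theta_s)+o(1)$ in which any finite initial segment has vanishing weight. ∎

Next we ask how far $\tilde\theta(p)$ moves when $p$ changes. Write
$$R=H\Delta,\qquad S=\Delta+2\gamma R=(1+\gamma)H\Delta .$$

**Lemma 2.** *Every encoder satisfies $\|Q_{\tilde\theta(p)}-Q^*\|\le R$. If $p_f$ and $\hat p_f$ are within total variation distance $\delta$ for every $f$, then*
$$\|\tilde\theta(p)-\tilde\theta(\hat p)\|\le\frac{\delta S}{1-\gamma+\gamma\delta}.$$

*Proof.* Let $\theta=\tilde\theta(p)$ and $E=\|Q_\theta-Q^*\|$. If $z$ reads $f$, then
$$|\theta_f-Q^*(z)|\le|p_f\cdot Q^*-Q^*(z)|+\|TQ_\theta-Q^*\|\le\Delta+\gamma E .$$
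Decoding gives $E\le\Delta+\gamma E$, so $E\le R$.

Let $\hat\theta=\tilde\theta(\hat p)$ and $d=\|\theta-\hat\theta\|$. By the first part, $|TQ_\theta(z)-TQ_{\hat\theta}(\hat z)|\le S$ whenever $z$ and $\hat z$ write the same feature. When $z=\hat z$, the difference is at most $\gamma d$.

Choose a feature $f$ attaining $d$. Couple $p_f$ and $\hat p_f$ so that they disagree with probability $\delta_f\le\delta$. Then $d\le(1-\delta_f)\gamma d+\delta_fS$. Solving for $d$ gives the stated bound with $\delta_f$ in place of $\delta$, and that bound is nondecreasing in $\delta_f$. ∎

Lemma 2 allows a change of order $\delta H^2\Delta$. In Hellinger distance we can save a factor of $\sqrt H$. The proof adapts the total variance argument of (Azar *et al.*, 2013). We apply it to the approximation error instead of the value function, so that $\Delta$ appears in place of the size of the costs.

**Lemma 3.** *If $\|\sqrt{p_f}-\sqrt{\hat p_f}\|_2\le\epsilon$ for every $f$, then*
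$$\|\tilde\theta(p)-\tilde\theta(\hat p)\|\le\big(\sqrt{1-\gamma}+4\gamma\big)H^{3/2}\Delta\,\epsilon+3SH^2\epsilon^2 .$$

*Proof.* Let $\theta=\tilde\theta(p)$ and $\hat\theta=\tilde\theta(\hat p)$. For each state $y$, let $z_y=(y,b)$ with $b$ greedy for $Q_\theta$, and put
$$W(y)=R+\min_bQ_\theta(y,b)-\min_bQ^*(y,b)\in[0,2R].$$
For a feature $f$, draw $z$ from $p_f$ and then draw its successor $y$. Let $w_f$ and $s_f^2$ be the mean and variance of $W(y)$. Let $\sigma_f^2$ be the variance of $TQ_\theta(z)$. Define the substochastic matrix $P_{fg}=E[p^d_{z_yg}]$.

Since $TQ_\theta(z)=Q^*(z)+\gamma E[W(y)-R\mid z]$, we have
$$\theta_f=p_f\cdot Q^*+\gamma(w_f-R),\qquad\sigma_f\le\Delta/2+\gamma s_f .$$
The first identity, together with $R-\Delta=\gamma R$, gives
$$W(y)\ge R+Q_\theta(z_y)-Q^*(z_y)\ge R-\Delta+\gamma\sum_gp^d_{z_yg}(w_g-R)\ge\gamma\sum_gp^d_{z_yg}w_g .$$

The function $\phi(w)=4Rw-w^2$ is concave and nondecreasing on $[0,2R]$, with $\phi(0)=0$. Applying it to the last inequality and taking expectations, we get
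$$\phi(w_f)-s_f^2=E\,\phi(W(y))\ge\gamma\sum_gP_{fg}\phi(w_g).$$
Thus $(I-\gamma P)^{-1}s^2\le\phi(w)\le4R^2$ componentwise. The matrix $(I-\gamma P)^{-1}$ is nonnegative with row sums at most $H$. By Cauchy–Schwarz, $(I-\gamma P)^{-1}s\le2R\sqrt H$, and so
$$(I-\gamma P)^{-1}\sigma\le\tfrac12H\Delta+2\gamma H^{3/2}\Delta .\tag{3}$$

Now decompose
$$\hat\theta_f-\theta_f=p_f\cdot(TQ_{\hat\theta}-TQ_\theta)+(\hat p_f-p_f)\cdot TQ_\theta+(\hat p_f-p_f)\cdot(TQ_{\hat\theta}-TQ_\theta).$$
The first term is at most $\gamma[P(\hat\theta-\theta)]_f$, because $z_y$ is greedy for $Q_\theta$.

For the second term, subtract the mean $\theta_f$ from $TQ_\theta$ and use
$$\hat p_f-p_f=2\sqrt{p_f}\big(\sqrt{\hat p_f}-\sqrt{p_f}\big)+\big(\sqrt{\hat p_f}-\sqrt{p_f}\big)^2 .$$
Cauchy–Schwarz bounds the term by $2\epsilon\sigma_f+S\epsilon^2$.

Total variation distance is at most $\epsilon$, so Lemma 2 bounds the third term by $2\epsilon\cdot\epsilon SH$. Altogether,
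$$\hat\theta-\theta\le\gamma P(\hat\theta-\theta)+2\epsilon\sigma+3SH\epsilon^2\mathbf 1 .$$
Inequality (3) gives the claimed upper bound on $\hat\theta-\theta$. Exchanging the two encoders gives the lower bound. ∎

*Proof of Theorem 1.* We first establish the following claim.

> Let $d>0$, and for each $f$ let $\theta^{f+}$ and $\theta^{f-}$ be within distance $d$ of each other. Define encoders by $p^\pm_f=p_f(\theta^{f\pm})$. Then $\|\tilde\theta(p^+)-\tilde\theta(p^-)\|<d$.

If $\Delta=0$ or $L_1=0$, the distance is zero by Lemma 2. Otherwise, under (a), Lemma 2 with $\delta=L_1d$ makes the distance strictly less than $L_1dSH\le d$.

Under (b), cut each segment from $\theta^{f-}$ to $\theta^{f+}$ into $J$ equal pieces. This produces a chain of $J+1$ encoders, and Lemma 3 applies to consecutive ones with $\epsilon=L_2d/J$. Summing and letting $J\to\infty$ bounds the distance by
$$\big(\sqrt{1-\gamma}+4\gamma\big)H^{3/2}\Delta L_2d<d .$$
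This proves the claim.

Take a trajectory on which Lemma 1 holds. Let $\overline\theta$ and $\underline\theta$ be the componentwise upper and lower limits of $\theta_t$, and let $d=\|\overline\theta-\underline\theta\|$. For each $f$, Lemma 1 provides a limit point $\theta^{f+}$ of the iterates with
$$\overline\theta_f\le B_f(\theta^{f+})\le p_f(\theta^{f+})\cdot TQ_{\overline\theta}.$$
Iterating the monotone contraction associated with $p^+$ gives $\overline\theta\le\tilde\theta(p^+)$. In the same way, there are limit points $\theta^{f-}$ for which $\underline\theta\ge\tilde\theta(p^-)$. Hence $d\le\|\tilde\theta(p^+)-\tilde\theta(p^-)\|$.

Any two limit points are within $d$ of each other, so the claim forces $d=0$. The iterates therefore converge, and by Lemma 1 their limit is self-consistent. Two distinct self-consistent points would also contradict the claim. The error bound is in Lemma 2. ∎

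Condition (b) is easy to apply to the Boltzmann rule $\pi_\theta(a\mid x)\propto\exp(-\beta Q_\theta(x,a))$. Say that an MDP has *episodes of at most $h$ steps* if, whatever actions are taken, it restarts from a fixed distribution after at most $h$ steps.

**Corollary.** *Assume (A1) and (A2), Boltzmann exploration, and episodes of at most $h$ steps. The conclusion of Theorem 1 holds if*
$$\beta h\Delta\le(1-\gamma)^{3/2}/5 .$$

*Proof.* The probability $p_f(\theta)(z)$ is proportional to the expected number of times per episode that $z$ updates $f$. That number is a polynomial in the action probabilities, with nonnegative coefficients and degree at most $h$.

Move $\theta$ at unit speed in the max norm. Each action probability has logarithmic derivative at most $2\beta$ in absolute value. So each nonzero polynomial has a logarithmic derivative $\ell(z)$ with $|\ell(z)|\le2\beta h$. The vector $\sqrt{p_f(\theta)}$ moves at Euclidean speed $\frac12(\operatorname{Var}_{p_f}\ell)^{1/2}\le\beta h$. Thus $L_2\le\beta h$. ∎

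Given $\Delta$ and $h$, this condition does not involve the number of states or features, the size of the costs, or the smallest visit frequency.

## 3 BEYOND THE THRESHOLDS

In this section we show that condition (a) is exact and that the corollary is tight up to its constant. Since $L_2\le\beta h$, condition (b) is then tight up to its constant too. We finish by modifying the algorithm so that it converges without any threshold.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\Delta>0$, together with either*

*(a) a number $L$ such that $L\Delta>(1-\gamma)^2/(1+\gamma)$, or*

*(b) a number $\beta$ and an integer $h\ge3$ such that $\beta h\Delta\ge66(1-\gamma)^{3/2}$.*

*There is a family of episodic MDPs and averagers, with Boltzmann exploration, that satisfy (A1) and have spread at most $\Delta$. They have $L_1\le L$ in case (a), and the given $\beta$ and $h$ in case (b). The family has two properties.*

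1. *One member has a unique self-consistent point, yet algorithm (1) fails to converge with probability 1, from every start, when $\alpha_{tf}=t^{-\omega}$ with $\frac12<\omega\le1$.*
2. *If the fixed parameters are rational, there is a constant $\epsilon_0>0$ for which it is PPAD-hard, given a member of the family, to find $\theta$ with $\|B(\theta)-\theta\|\le\epsilon_0$.*

The examples use different weights for reading and writing, as Gordon's framework allows. We do not claim sharpness for plain state aggregation.

*Proof.* We build an amplifier out of features, and then connect copies of it.

**The amplifier.** Fix an integer $N\ge1$ and a number $\eta\in(0,1]$. A *unit* has features $j=-N,\dots,N$. Its *output* is the value of feature 0. Its *input* $v$ is a constant plus or minus a weighted sum of outputs of units, with nonnegative weights of sum at most 1. Put $\kappa(\pm N)=\pm1$, and $\kappa(j)=0$ otherwise.

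Given a network of units, each episode lasts exactly $h$ steps, as follows.

- A unit is drawn uniformly. The agent passes through $h-2$ choice states, each with actions $+$ and $-$. One action reads the outputs feeding this unit, with constant $q_z=0$, and the other has a constant value. We arrange these so that $Q_\theta(x,-)-Q_\theta(x,+)=v$.
- If the choices are not unanimous, two idle states finish the episode.
- If all choices equal $s\in\{+1,-1\}$, a feature $j$ of the unit is drawn uniformly. If $|j|<N$, then $j'=j+s$ with probability $\eta$. In all other cases $j'=j$. The agent enters a state, labelled only by the unit and $(j,j')$, that writes $j$ with probability 1. It then enters a state that reads $j'$ with weight 1.

Only the choice states offer more than one action, and no other pairs read or write.

We prescribe $Q^*=\kappa(j')\Delta/2$ at the writing state and $Q^*=-\kappa(j')\Delta/2$ at the reading state. The constant action at a choice state has $Q^*$ equal to its constant, and $Q^*=0$ elsewhere. Take $q_z=Q^*(z)$ throughout. The mean costs $Q^*(z)-\gamma E[\min_bQ^*(y,b)\mid z]$ make this the optimal Q function. At writing states we add an independent fair $\pm1$ to the cost. The spread is at most $\Delta$, and (A1) holds.

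Write $C=(1+\gamma)\Delta/2$ and $\bar\beta=(h-2)\beta$. Given that a unit is written, $s=\pm1$ with probabilities $(1\pm u)/2$, where $u=\tanh(\bar\beta v/2)$. It follows that
$$L_1\le\eta\bar\beta/4 .$$

The mean target of a write is $\kappa(j')C+\gamma\theta_{j'}$. So, within a unit, $\tilde\theta(p(\theta))$ is the value function of a random walk. The walk moves by $\pm1$ with probabilities $\eta(1\pm u)/2$, is absorbed at $\pm N$, and pays $\kappa(j')C$ on each transition to $j'$. If it starts at 0 and is absorbed at time $\tau$ in position $j_\tau$, its value is
$$G(v)=CH\,E\big[\gamma^{\tau-1}\kappa(j_\tau)\big].$$

The function $G$ is smooth, Lipschitz, odd, and bounded by $CH$. It is nondecreasing, because walks with different $u$ can be coupled monotonically. At $u=0$, the logarithmic derivative in $u$ of the probability of a path is the sum of its steps, which is $j_\tau$. Hence
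$$G'(0)=\tfrac12\bar\beta\,CHN\,E_0\big[\gamma^{\tau-1}\big],$$
where $E_0$ refers to the symmetric walk.

In case (a), take $h=3$, $N=1$ and $\beta=4L/\eta$. Then $L_1\le L$ and
$$G'(0)=\frac{L\Delta(1+\gamma)}{(1-\gamma)(1-\gamma+\gamma\eta)},$$
which exceeds 1 for a small enough rational $\eta$.

In case (b), take $\eta=1$ and $N=\lfloor\sqrt H\rfloor\ge\sqrt H/2$. Since $E_0\tau=N^2\le H$, Jensen's inequality gives $E_0[\gamma^{\tau-1}]\ge\gamma^{H-1}\ge1/e$. Using $\bar\beta\ge\beta h/3$ and $C\ge\Delta/2$, we get
$$G'(0)\ge\frac{\beta h\Delta H^{3/2}}{24e}>1 .$$

**Oscillation.** Connect $n$ units in a ring. Each unit's input is the previous unit's output, except that the first unit receives the negative of the last output. At a self-consistent point, the last output $x$ satisfies $x=-G^n(x)$, where $G^n$ is the $n$-fold iterate. So $x=0$ and all inputs vanish. This determines a unique self-consistent point $\theta^*$.

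On each unit, the derivative of $B$ at $\theta^*$ has the form $\gamma P_0\,d\theta+r\,dv$. Here $P_0$ is the transition matrix of the symmetric walk, and the real vector $r$ is the same for all units. Define
$$g(\lambda)=\big[(\lambda I-\gamma P_0)^{-1}r\big]_0,\qquad|\lambda|>\gamma .$$
Then $g(1)=G'(0)>1$ and $g(\lambda)\to0$ as $\lambda\to\infty$, so $g(\lambda_0)=1$ for some real $\lambda_0>1$.

By the open mapping theorem, for large $n$ there is a $\lambda$ with $\operatorname{Re}\lambda>1$ and $g(\lambda)=e^{i\pi/n}$. Because $g(\lambda)^n=-1$, the vector whose $m$th block is $g(\lambda)^{m-1}(\lambda I-\gamma P_0)^{-1}r$ is an eigenvector of the derivative of $B$, with eigenvalue $\lambda$. All features have the same frequency at $\theta^*$. So the derivative of $F=(\nu_f(B_f-\theta_f))_f$ at $\theta^*$ has an eigenvalue with positive real part.

We now use theorem 1 of (Pemantle, 1990). Consider a recursion $X_{m+1}=X_m+a_m(F(X_m)+\xi_m)$, with $F$ smooth, $a_m$ of exact order $m^{-\omega}$ for some $\omega\in(\frac12,1]$, and $\xi_m$ bounded martingale differences. Suppose that the derivative of $F$ at one of its zeros has an eigenvalue with positive real part. Suppose also that, near this zero, $E[(\xi_m\cdot w)^+\mid\text{past}]$ is bounded below by a positive constant for all unit vectors $w$. The theorem says that $X_m$ converges to this zero with probability 0.

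Our iterates, observed once per episode, form such a recursion with drift $hF$, since the only update in episode $m$ is at time $hm-1$. The $\pm1$ noise in the costs gives
$$E[(\xi_m\cdot w)^+\mid\text{past}]=\tfrac12E[\,|\xi_m\cdot w|\mid\text{past}]\ge\tfrac12\sum_fh\nu_f|w_f| ,$$
which is bounded below. Hence convergence to $\theta^*$ has probability 0. By Lemma 1, so does convergence to any other point. This proves property 1.

**Hardness.** We reduce from Pure-Circuit, which is PPAD-complete (Deligkas *et al.*, 2022). An instance has variables, each of which is an output of exactly one gate. We must assign each variable $0$, $1$ or $\bot$ so that all gates are satisfied:

- A NOR gate has two inputs. It must output 1 if both are 0, and 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and if the input lies in $\{0,1\}$ then both outputs must equal it.

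Let $v_*\le CH$ be the least positive fixed point of $G$. Then $G$ maps $[-v_*,v_*]$ into itself, and its iterates converge to $v_*$ on $(0,v_*]$. Put $\rho=v_*/(4CH)$, and choose $K$ with $G^K(0.3\rho v_*)\ge0.95v_*$.

Represent each variable by a chain of $K$ units. Interpret the chain's last output as 1 if it is at least $0.9v_*$, as 0 if it is at most $-0.9v_*$, and as $\bot$ otherwise. For a NOR gate whose input chains have outputs $x$ and $x'$, give the output chain the input $-\rho(x+x'+v_*)/2$. For a PURIFY gate whose input chain has output $x$, give the two output chains the inputs $\rho(x\pm v_*/2)$.

If $\|B(\theta)-\theta\|\le\epsilon_0$, then $\|\theta-\tilde\theta(p(\theta))\|\le H\epsilon_0$. So each unit's output is within $H\epsilon_0$ of $G$ applied to its input. For a small enough constant $\epsilon_0$, each chain's output is therefore within $0.05v_*$ of $G^K$ applied to its input. In particular, all chain outputs have magnitude at most $2CH$. All chain inputs thus lie in $[-v_*,v_*]$, and all chain outputs in fact have magnitude at most $1.05v_*$.

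A chain with input at least $0.3\rho v_*$ represents 1, and a chain with input at most $-0.3\rho v_*$ represents 0. We check the gates.

- For NOR, two zeros give an input of at least $0.4\rho v_*$, and any one gives an input of at most $-0.4\rho v_*$.
- For PURIFY, one of the two inputs always has magnitude at least $0.5\rho v_*$. If $|x|\ge0.9v_*$, both have the sign of $x$ and magnitude at least $0.4\rho v_*$.

So every gate is satisfied. The slack allows us to round the weights and constants to rationals. Since $N$, $h$ and $K$ are constants, the reduction takes polynomial time. ∎

For comparison, suppose that condition (a) of Theorem 1 holds with a fixed factor to spare. By Lemma 2, $\theta\mapsto\tilde\theta(p(\theta))$ is then a contraction. Given the model, we can approximate $\theta^*$ by solving a number of fixed-encoder problems logarithmic in the accuracy. So the constant $(1-\gamma)^2/(1+\gamma)$ marks both where the algorithm can start to oscillate and where the fixed point problem can become hard.

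If we give up on speed, we can still converge beyond the threshold, with $O(k)$ stored numbers and without ever departing from the rule $\pi_\theta$. The following variant searches the tree of dyadic subcubes of $[-D,D]^k$ in rounds $i=1,2,\dots$.

To test a cube of depth $j$ in round $i$, set $\theta$ to its center and follow $\pi_\theta$ for $2^{(k+3)j}$ steps. Let $\hat B_f$ be the average of the targets in (1) collected for feature $f$, or $\theta_f$ if there are none. The cube passes if $\|\hat B-\theta\|\le2^{i-j}$. Each round is a depth-first search that visits the children of a cube only if that cube passes. If the search ends, the next round begins.

**Theorem 3.** *Assume (A1), and let the exploration rule be Lipschitz, with any constant. With probability 1, the parameter $\theta$ of this variant converges to a self-consistent point.*

*Proof.* The continuous map $B$ sends the cube into itself, so it has a fixed point $\theta^*$ by Brouwer's theorem. The identity
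$$\mu_{\theta'}^\top-\mu_\theta^\top=\mu_{\theta'}^\top(P_{\theta'}-P_\theta)(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}$$
shows that $\mu_\theta$ is Lipschitz on the cube. Hence $B(\theta)-\theta$ is Lipschitz there, with some constant $A$.

With $\theta$ frozen, apply decomposition (2) to the number of updates of $f$ and to the sum of their targets. Over $m$ steps, each differs from $m$ times its stationary mean by $O(m)$ in mean square, uniformly in $\theta$ and the starting state. Since $\nu_f$ is bounded below and $\hat B$ is bounded, Chebyshev's inequality gives a constant $A'$ with
$$\Pr\big(\|\hat B-B(\theta)\|>\delta\mid\text{past}\big)\le A'/(m\delta^2)\qquad\text{for all }\delta>0 .$$

Call a test inaccurate if this error exceeds $2^{i-j-1}$. That has probability at most $A'4^{1-i}2^{-(k+1)j}$. Each round tests at most $2^{kj}$ cubes of depth $j$. The expected total number of inaccurate tests is therefore finite, so with probability 1 there are finitely many.

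In a round with no inaccurate test and $2^{i-1}\ge AD$, every tested cube containing $\theta^*$ passes. Such a round cannot end, so some round lasts forever. Depth-first search never returns to a subtree it has left. Thus, for each $j$, it eventually stays inside one cube of depth $j$, and that cube has passed its test. These cubes are nested, so $\theta$ converges to their common point. For all large $j$, the center of the $j$th cube has $\|B(\theta)-\theta\|\le2^{i-j+1}$. The limit is therefore self-consistent. ∎

This variant combines exclusion search for roots with statistical testing, in the spirit of regret testing in games (Germano and Lugosi, 2007). It is very slow. By Theorem 2, though, no method can find approximately self-consistent points in polynomial time on all problems, unless PPAD has randomized polynomial-time algorithms.

Several earlier results bear on ours. The fixed-policy theorem has a close relative in (Singh *et al.*, 1995). It has been extended to interpolation on continuous spaces (Szepesvári and Smart, 2004) and to infinite-dimensional encode and decode stages, with finite-time bounds (Wang, 2026). These results keep the exploration policy fixed. For policies that depend continuously on the estimates, de Farias and Van Roy (2000) and Perkins and Pendrith (2002) proved that self-consistent points exist. Gordon (2000) and Meyn (2024) proved boundedness for related algorithms, and Mehta and Meyn (2026) showed that linear Q-learning can have several such points.

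The closest positive results are those of Perkins and Precup (2002), Melo *et al.* (2008) and Zou *et al.* (2019), from whom we take the idea of limiting the sensitivity of the policy. They treat SARSA-type methods with linear features, so their hypotheses are not formally comparable to ours. They require the policy's Lipschitz constant to lie below a problem-dependent bound that is not shown to be sharp. Our bounds are explicit, relax as the approximation improves, and have matching counterexamples.

Oscillation itself is not new. Theorem 6 of (*Coarse learning*, 2026) gives a finite MDP in which Q-learning over coarse categories cycles although its equilibrium is unique. The instability of long negative feedback rings is also classical (Tyson and Othmer, 1978). What Theorem 2 adds is the level of feedback at which oscillation becomes possible, and the computational hardness that begins at the same level.
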